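# Strong Learning of Monotone DNF under Highly Biased Product Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove that monotone $t$-term DNF can be PAC learned to error $\epsilon$, from random examples only, in time $\tilde O(n)\cdot(\beta t)^{O(\log t)}\cdot\mathrm{poly}(1/\epsilon)$. The bound holds under any product distribution in which each variable is 0 with probability at least $1/\beta$. It is polynomial in $n$ and $1/\epsilon$ when $t$ and $\beta$ are both $2^{O(\sqrt{\log n})}$, which answers a question of Servedio. The best previous bound, due to Feldman, has $\log(1/\epsilon)$ in the exponent and requires a constant-bounded distribution. The main step is an algorithm which learns arbitrary $t$-term DNF under every product distribution in time $n^{O(\log t)}\cdot\mathrm{poly}(1/\epsilon)$.

## 1 Introduction

A *term* is a conjunction of Boolean literals, and a *$t$-term DNF* is a disjunction of at most $t$ terms. The formula is *monotone* if it has no negated variables. Learning DNF from random examples has been a central problem since Valiant [15] defined the PAC model, and monotone formulas under product distributions are one of the few cases in which many terms can be handled in polynomial time. The best algorithms for this case lose their efficiency when the desired error is small or the distribution is strongly biased. This paper gives an algorithm which tolerates both at once.

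### 1.1 Previous Work

Verbeurgt [17] showed how to learn $t$-term DNF to error $\epsilon$ under the uniform distribution in time $n^{O(\log(t/\epsilon))}$. For monotone formulas, Sakai and Maruoka [13] and Bshouty [3] obtained polynomial time with $O(\log n)$ terms. Bshouty and Tamon [4] reached almost $\log^2 n$ terms for constant $\epsilon$.

Servedio [14] raised the number of terms to $2^{O(\sqrt{\log n})}$. If each variable takes each value with probability at least $1/\beta_0$, his algorithm runs in time polynomial in $n$ and
$$\left(\beta_0 t\log\frac{tn}{\epsilon}\right)^{\beta_0^2\log(t/\epsilon)\log(1/\epsilon)}.$$
For $t=2^{\sqrt{\log n}}$ this is polynomial only if $\epsilon$ and $\beta_0$ are constants. He asked ([14], Section 6) whether polynomial time is possible for $\epsilon=o(1)$, or even for $\epsilon=1/\mathrm{poly}(n)$ as strong learning requires.

Feldman ([9], Theorem 5.6) gave the best bound to date. For constant $\beta_0$ his algorithm runs in time
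$$\tilde O\left(n\cdot (t\log(t/\epsilon))^{O(\log(t/\epsilon))}\right).$$
This is polynomial when $t/\epsilon=2^{O(\sqrt{\log n})}$, so it settles the first part of the question. For $t=2^{\sqrt{\log n}}$ and $\epsilon=1/n$, however, it gives $n^{O(\sqrt{\log n})}$.

Under arbitrary product distributions, Blais, O'Donnell and Wimmer [2] learn DNF by polynomial regression, again with an exponent which grows as $\epsilon$ shrinks. Exponents independent of $\epsilon$ are known for decision trees [7] and for mixtures of subcubes [5]. On the negative side, Foroughmand-Araabi and Goliaei [10] recently proved that no statistical query algorithm learns monotone DNF with complexity $\mathrm{poly}(n,t)$, even under the uniform distribution with constant $\epsilon$.

### 1.2 Our Results

Suppose that the variables are independent and that each is 0 with probability at least $1/\beta$. The probability of a 1 may be arbitrarily small, so we can always take $\beta\leqslant\beta_0$. Our main result (Theorem 10) is that monotone $t$-term DNF can be learned in time
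$$\tilde O(n)\cdot(\beta t)^{O(\log t)}\cdot\mathrm{poly}(1/\epsilon).$$
All hidden constants are absolute, so neither the accuracy nor the bias appears in an exponent. In particular, monotone $2^{O(\sqrt{\log n})}$-term DNF are strongly learnable in polynomial time, which answers the remaining part of Servedio's question. The same holds when $\beta$ is as large as $2^{O(\sqrt{\log n})}$, where the earlier results needed a constant. For constant $\epsilon$ and $\beta_0$ we match the earlier dependence $t^{O(\log t)}$ on the number of terms, and do not improve it.

As in [14], monotonicity is used only to reduce the number of variables. The new ingredient (Theorem 9) is an algorithm which learns any $t$-term DNF under any product distribution in time $n^{O(\log t)}\cdot\mathrm{poly}(1/\epsilon)$.

This algorithm builds a decision list whose tests are signs of polynomials of degree $O(\log t)$. Under a product distribution, each term has upper and lower approximations of this degree with error $1/\mathrm{poly}(t)$. Linear programming can therefore find a first test which is almost never wrong and which covers a noticeable fraction of the inputs. The difficulty is to continue, since the distribution $P$ on the uncovered inputs is no longer a product.

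We deal with this by reweighting $P$ at random. Draw $x$ from $P$ one bit at a time, and at each step draw a second bit $y_i$ with the same conditional law as $x_i$. The resulting string $y$ has three useful properties:

1. Whatever $P$ is, conditioning on $y$ restores the approximations of degree $O(\log t)$, on average over $y$.
2. If the uncovered inputs have probability at least $\epsilon/2$, then a constant fraction of the joint law of $x$ and $y$ has density $O(1/\epsilon^2)$ with respect to two independent examples. So we can take a random example for $y$ and reweight the other examples accordingly.
3. The weights depend only on the distribution and the current list, so they can be estimated without labels.

The accuracy thus affects the size of the weights and the number of rounds, but not the degree.

Several of our tools come from earlier work. The string $y$ is a *decoupled tangent sequence*, a standard object in probability (see [6], Chapter 6). Upper and lower polynomial approximations of DNF were studied by Bazzi [1]. Kanade and Thaler [11] used one-sided approximations and linear programming to learn with one-sided error, and the greedy construction of a list goes back to Rivest [12]. Simplifying a measure by revealing a small amount of information is in the spirit of Eldan's decompositions [8].

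Section 2 contains definitions. Section 3 proves the first property above, and Section 4 proves the second and gives a formula for the weights. Section 5 presents and analyzes the algorithm.

## 2 Preliminaries

Boolean functions take values in $\{0,1\}$, and $\mathbf 1[E]$ is the indicator of $E$. For $x\in\{0,1\}^n$ we write $x_{<i}$ and $x_{\leqslant i}$ for its prefixes of lengths $i-1$ and $i$. Inequalities between functions on the cube are pointwise. We write $\log$ for the logarithm to base 2. Without loss of generality $n,t\geqslant2$, and $1/\epsilon\geqslant 2$ is an integer.

A *product distribution* $\mathcal D$ on $\{0,1\}^n$ has independent coordinates with means $\mu_1,\ldots,\mu_n\in[0,1]$. For $\beta\geqslant1$ we call $\mathcal D$ *$\beta$-bounded above* if $\mu_i\leqslant1-1/\beta$ for all $i$.

We use the uniform convergence theorem of Vapnik and Chervonenkis [16]:

**Theorem 1** *Let $\mathcal F$ be a family of subsets of $\{0,1\}^n$ with VC dimension at most $v$. Under any distribution, $\mathrm{poly}(v,1/\tau,\log(1/\delta))$ independent samples suffice to ensure, with probability at least $1-\delta$, that the frequency of every member of $\mathcal F$ is within $\tau$ of its probability.*

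Every family has VC dimension at most $\log|\mathcal F|$. The sets $\{x:g(x)>0\}$, for real polynomials $g$ of degree at most $d$, have VC dimension at most the number of multilinear monomials of degree at most $d$, which is at most $(n+1)^d$. Intersecting all members of a family with a fixed set does not increase its VC dimension.

### 2.1 The Learning Model

The learner receives independent examples $\langle x,f(x)\rangle$, where $f$ is the target and $x$ is drawn from $\mathcal D$. It is given $t$, $\epsilon$, $\delta$ and, where relevant, $\beta$. It is not given the means $\mu_i$. With probability at least $1-\delta$ it must output a hypothesis $h$ with $\Pr_{\mathcal D}[h\neq f]\leqslant\epsilon$. Our hypotheses can be evaluated within the time bound of the learner.

It is enough to achieve error $2\epsilon$ with probability $4/5$. Given such a learner, we run it $O(\log(2/\delta))$ times with parameter $\epsilon/4$, estimate the error of each output to within $\epsilon/4$, and keep the best.

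### 2.2 Tangent Pairs

Let $P$ be any distribution on $\{0,1\}^n$. Write $P(\cdot\mid a)$ for the law of the next bit given the prefix $a$. A *tangent pair* $(x,y)$ for $P$ is generated as follows: for $i=1,\ldots,n$, draw $x_i$ and $y_i$ independently from $P(\cdot\mid x_{<i})$. Its law is
$$Q(x,y)=P(x)\prod_{i=1}^nP(y_i\mid x_{<i}).\tag{1}$$
The string $x$ has law $P$. For each $i$, the concatenation $x_{<i}y_i$ has the same law as $x_{\leqslant i}$.

## 3 Approximating DNF under Arbitrary Distributions

### 3.1 A Univariate Polynomial

A term is true exactly when the number of its false literals is zero. We need a polynomial which detects this event whenever that number has an exponential tail.

**Lemma 2** *For every integer $d\geqslant3$ there is a real polynomial $\pi$ of degree less than $d$ such that $\pi(0)=1$ and, for all integers $z\geqslant0$,*
$$z\,\pi(z)^2\leqslant16\,(3/4)^d\,(3/2)^z.$$

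**Proof:** Let
$$B(s)=\frac{3/4-s}{1-s}=1-\frac1{4(1-s)}.$$
By the binomial theorem, the coefficient of $s^z$ in the power series of $B(s)^d$ is $\mathbf 1[z=0]-p(z)$, where
$$p(z)=-\sum_{j=1}^d\binom dj\left(-\frac14\right)^j\binom{z+j-1}{j-1}.$$
This is a polynomial in $z$ of degree less than $d$. Setting $s=0$ gives $p(0)=1-(3/4)^d\geqslant1/2$.

Let $r=\sqrt{3/4}$. On the circle $|s|=r$ we have $|3/4-s|=|s\bar s-s|=r|1-s|$, so $|B(s)|=r$. Cauchy's estimate gives $|p(z)|\leqslant r^{d-z}$ for all integers $z\geqslant1$. For these $z$ the polynomial $\pi=p/p(0)$ therefore satisfies $\pi(z)^2\leqslant4(3/4)^d(4/3)^z$. The lemma follows since $z\leqslant4(9/8)^z$. ■

### 3.2 Some Sandwiching Lemmas

In the next lemma the polynomials are functions of $x$ whose coefficients may depend on $y$ in an arbitrary way.

**Lemma 3** *Let $T$ be a term and let $k\geqslant1$ be an integer. For each $y\in\{0,1\}^n$ there are polynomials $\ell_y\leqslant T\leqslant u_y$ of degree at most $8k$ such that, if $(x,y)$ is a tangent pair for any distribution, then*
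$$E[u_y(x)-\ell_y(x)]\leqslant17\,(2/3)^k.$$

**Proof:** If $T$ is unsatisfiable, take $\ell_y=u_y=0$. Otherwise we may assume that its literals use distinct variables, and we list them in order of index. If $y$ falsifies at least $k$ of them, let $T_y$ be the initial segment which ends with the $k$-th falsified literal. Otherwise let $T_y=T$.

Let $X$ and $Y$ be the numbers of literals of $T_y$ falsified by $x$ and by $y$ respectively. Then $Y\leqslant k$, and $Y<k$ implies $T_y=T$. For fixed $y$, the count $X$ is a polynomial in $x$ of degree at most 1. Take $\pi$ from Lemma 2 with $d=4k$, and define
$$u_y=\pi(X)^2,\qquad \ell_y=\mathbf 1[Y<k]\,(1-X)\,\pi(X)^2.$$
Both have degree at most $8k$.

If $T(x)=1$ then $X=0$, so $u_y(x)=1$ and $\ell_y(x)\leqslant1$. If $T(x)=0$ then either $Y=k$ or $X\geqslant1$, so $\ell_y(x)\leqslant0\leqslant u_y(x)$. Thus $\ell_y\leqslant T\leqslant u_y$. Considering the cases $Y<k$ and $Y=k$ separately, we also have
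$$u_y(x)-\ell_y(x)\leqslant X\pi(X)^2+\mathbf 1[X=0,\,Y=k].\tag{2}$$

Now reveal the tangent pair one coordinate at a time. Whether $T_y$ has a literal on the $i$-th variable is determined by $y_{<i}$. If it does, then given the past, $x_i$ and $y_i$ falsify that literal independently and with the same probability $q$. The factor which this coordinate contributes to $(3/2)^X(1/2)^Y$ then has conditional expectation $(1+q/2)(1-q/2)\leqslant1$. All other coordinates contribute a factor of 1. The same reasoning applies with the two bases exchanged, so
$$E\left[(3/2)^X(1/2)^Y\right]\leqslant1,\qquad E\left[(1/2)^X(3/2)^Y\right]\leqslant1.$$
Since $Y\leqslant k$, the first inequality gives $E[(3/2)^X]\leqslant2^k$. The second gives $\Pr[X=0,Y=k]\leqslant(2/3)^k$. By Lemma 2, the expectation of (2) is at most
$$16\,(3/4)^{4k}\,2^k+(2/3)^k=16\,(81/128)^k+(2/3)^k\leqslant17\,(2/3)^k.\qquad■$$

**Corollary 4** *Let $f$ be a $t$-term DNF and let $k=\lceil\log_{3/2}(544t)\rceil$. For each $y$ there are polynomials $g_{0,y},\ldots,g_{t,y}$ of degree at most $8k$ such that:*

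1. *$g_{0,y}\leqslant1-f$, and $g_{j,y}\leqslant f$ for $1\leqslant j\leqslant t$;*
2. *the function $\Delta_y=1-\sum_{j=0}^tg_{j,y}$ is nonnegative;*
3. *$E[\Delta_y(x)]\leqslant1/32$ if $(x,y)$ is a tangent pair for any distribution.*

**Proof:** Write $f=T_1\vee\cdots\vee T_t$, adding unsatisfiable terms if necessary. Let $\ell_{j,y}\leqslant T_j\leqslant u_{j,y}$ be given by Lemma 3. Set $g_{j,y}=\ell_{j,y}$ for $j\geqslant1$, and $g_{0,y}=1-\sum_{j=1}^tu_{j,y}$. The first claim holds because $T_j\leqslant f\leqslant T_1+\cdots+T_t$. The other two hold because $\Delta_y=\sum_{j=1}^t(u_{j,y}-\ell_{j,y})$ and $17t(2/3)^k\leqslant1/32$. ■

## 4 Product Distributions

From now on $\mathcal D$ is a product distribution, and $x$ and $y$ range over its support. Fix a set $R\subseteq\{0,1\}^n$ with $\eta=\mathcal D(R)>0$. Let $P$ be $\mathcal D$ conditioned on $R$, and let $Q$ be the law of a tangent pair for $P$.

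For a string $a$ of length $0\leqslant i\leqslant n$, define
$$\rho(a)=\Pr_{z\sim\mathcal D}\left[(a,z_{i+1},\ldots,z_n)\in R\right].$$
Write $\mathcal D(a)$ for the probability of the prefix $a$ under $\mathcal D$. Since $\mathcal D$ is a product, the probability of this prefix under $P$ is $\mathcal D(a)\rho(a)/\eta$. Substituting in (1), we obtain
$$Q(x,y)=\frac{\mathcal D(x)\,\mathcal D(y)\,W(x,y)}{\eta},\tag{3}$$
where $W(x,y)=0$ for $x\notin R$, and
$$W(x,y)=\prod_{i=1}^n\frac{\rho(x_{<i}y_i)}{\rho(x_{<i})}\qquad\text{for }x\in R.\tag{4}$$
The denominators are positive because $x\in R$ and $\mathcal D(x)>0$. We call the $2n$ numerators and denominators in (4) the *factors* of $(x,y)$. The following bounds hold regardless of the means $\mu_i$.

**Lemma 5** *If $(x,y)$ is drawn from $Q$, then:*

1. *$W(x,y)\leqslant(e/\eta)^2$ with probability at least $1/2$;*
2. *for any $\lambda>0$, the probability that some factor is less than $\lambda$ is at most $2n\lambda/\eta$.*

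**Proof:** All factors are positive on the support of $Q$. Since $x_{<i}y_i$ has the same law as $x_{\leqslant i}$,
$$E_Q[\ln W]=\sum_{i=1}^nE_Q\left[\ln\rho(x_{\leqslant i})-\ln\rho(x_{<i})\right]=\ln(1/\eta).$$
The last step uses that the sum telescopes, that $\rho(x)=1$ for $x\in R$, and that $\rho$ equals $\eta$ on the empty string. By (3) we also have $E_Q[1/W]\leqslant\mathcal D(R)/\eta=1$. Since $\max(\ln W,0)\leqslant\ln W+1/W$, it follows that $E_Q[\max(\ln W,0)]\leqslant\ln(e/\eta)$. Markov's inequality gives the first claim.

Each factor has the law of $\rho(x_{\leqslant i})$ for some $0\leqslant i\leqslant n$. It is therefore less than $\lambda$ with probability
$$\sum_{a\in\{0,1\}^i:\ \rho(a)<\lambda}\frac{\mathcal D(a)\rho(a)}{\eta}\leqslant\frac\lambda\eta.$$
A union bound gives the second claim. ■

## 5 Learning under Product Distributions

### 5.1 Identifying Relevant Variables

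We begin with a version of Servedio's procedure `FindVariables` [14], which builds on [4]. It estimates covariances directly, and so needs no lower bound on the $\mu_i$.

**Lemma 6** *Let $f$ be a monotone $t$-term DNF, let $\mathcal D$ be $\beta$-bounded above, and let $0<\gamma\leqslant1/2$. There is an algorithm which runs in time $\tilde O(n)\cdot\mathrm{poly}(\beta,t,1/\gamma)$ and, with probability at least $0.99$, outputs a set $S$ of variables such that:*

1. *$|S|\leqslant4\beta t\ln(\beta t/\gamma)$;*
2. *some $t$-term DNF $f'$ over the variables in $S$ has $\Pr_{\mathcal D}[f\neq f']\leqslant3\gamma$.*

**Proof:** Let $J_i$ be the probability that $f(x)$ changes when $x_i$ is resampled. Write $f_{i,b}$ for $f$ with $x_i$ fixed to $b$. By monotonicity,
$$J_i=2\mu_i(1-\mu_i)\,E[f_{i,1}-f_{i,0}]=2\left(E[fx_i]-E[f]E[x_i]\right).$$
Put $v=\beta t\ln(t/\gamma)$ and $\theta=\gamma/v$. By Hoeffding's inequality, $O(\theta^{-2}\log n)$ examples suffice to estimate every $J_i$ to within $\theta/4$ with probability $0.99$. Let $S$ consist of the variables whose estimate is at least $3\theta/4$. Then $J_i\geqslant\theta/2$ for $i\in S$, and $J_i\leqslant\theta$ for $i\notin S$.

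A monotone term of length $r$ is satisfied with probability at most $e^{-r/\beta}$. So a term of probability at least $p$ has at most $\beta\ln(1/p)$ variables. Resampling $x_i$ can change $f$ only if the old or the new string satisfies a term containing $x_i$. Hence every variable of $S$ lies in a term of probability at least $\theta/(4t)$, and
$$|S|\leqslant\beta t\ln(4t/\theta)\leqslant\beta t\ln(4\beta t^3/\gamma^2)\leqslant4\beta t\ln(\beta t/\gamma).$$

Let $A$ be the set of variables which occur in terms of probability at least $\gamma/t$, so $|A|\leqslant v$. First resample all variables outside $A\cup S$. This changes $f$ only if the old or the new string satisfies a term of probability less than $\gamma/t$, which happens with probability at most $2\gamma$. Next resample the variables of $A\setminus S$ one at a time. This changes $f$ with probability at most $v\theta=\gamma$.

Thus resampling everything outside $S$ changes $f$ with probability at most $3\gamma$. By averaging, some fixed assignment to the variables outside $S$ restricts $f$ to a suitable $f'$. ■

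### 5.2 The Learning Algorithm

The algorithm `BuildList` maintains a list of *rules* $(g,b)$, where $g$ is a polynomial and $b\in\{0,1\}$. A rule *fires* on $x$ if $g(x)>0$. The list outputs the bit $b$ of the first rule which fires, or 0 if none does. The parameters are
$$k=\lceil\log_{3/2}(544t)\rceil,\quad \alpha=\frac{\epsilon^3}{4000(t+1)},\quad K=\left\lceil\frac{80}{\alpha^2}\right\rceil,\quad\kappa=\frac{\epsilon}{32n},\quad M=\frac{60}{\epsilon^2}.$$
Starting from the empty list, the algorithm performs $K$ rounds and then outputs the list. Each round uses fresh examples and proceeds as follows.

- Let $R$ be the set of strings on which no current rule fires, and define $\rho$ and $W$ as in Section 4. Draw a *first sample* of $m_1$ examples and ignore their labels. For a prefix $a$ of length $i$, let $\rho'(a)$ be the fraction of strings $z$ in this sample with $(a,z_{i+1},\ldots,z_n)\in R$. These estimates are computed only when needed.

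- Draw one example $y$ and ignore its label. Let $W'(x,y)$ be the product (4) with $\rho'$ in place of $\rho$. Define $V(x,y)=W'(x,y)/M$ if $x\in R$, all $2n$ estimated factors are at least $\kappa$, and $W'(x,y)\leqslant M$. Otherwise define $V(x,y)=0$. Thus $0\leqslant V\leqslant1$.

- Draw a *second sample* of labeled examples $x^1,\ldots,x^{m_2}$. For $b=0$ and $b=1$, use linear programming to look for a multilinear polynomial $g$ of degree at most $8k$ such that
$$g(x^s)\leqslant\mathbf 1[f(x^s)=b]\ \text{ for all }s,\qquad\frac1{m_2}\sum_{s=1}^{m_2}V(x^s,y)\,g(x^s)\geqslant\alpha.\tag{5}$$
If either program is feasible, append one solution $(g,b)$ to the list.

We call the first sample *accurate* if $|\rho'(a)-\rho(a)|\leqslant\kappa/(8n)$ for every prefix $a$. There are fewer than $2^{n+1}$ prefixes.

We call the second sample *accurate* if the frequency of $A\cap\{g>0\}$ is within $\alpha\epsilon/4$ of its probability, for each $A\in\{R,f^{-1}(0),f^{-1}(1)\}$ and every $g$ of degree at most $8k$.

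By Theorem 1 we can choose $m_1,m_2\leqslant n^{O(\log t)}\mathrm{poly}(1/\epsilon)$ so that, given all earlier rounds, each sample is inaccurate with probability at most $1/(40K)$.

### 5.3 Learning $t$-term DNF under Every Product Distribution

Let $f$ be any $t$-term DNF. We first show that a rule satisfying (5) covers many new inputs and makes few mistakes.

**Lemma 7** *If the second sample of a round is accurate and the rule $(g,b)$ is appended, then*
$$\Pr_{\mathcal D}[x\in R,\ g(x)>0]\geqslant\alpha/2\qquad\text{and}\qquad\Pr_{\mathcal D}[g(x)>0,\ f(x)\neq b]\leqslant\alpha\epsilon/4.$$

**Proof:** At each sample point we have $g\leqslant1$ and $0\leqslant V\leqslant\mathbf 1[x\in R]$. Hence $Vg\leqslant\mathbf 1[x\in R,\ g>0]$ at these points. By (5), the first event has frequency at least $\alpha$ and the second has frequency 0. Both bounds follow from accuracy. ■

Next we show that such a rule is found often enough. The polynomials of Corollary 4 are used only to prove that (5) is feasible, so the algorithm does not need to know them.

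**Lemma 8** *Suppose that $\eta=\mathcal D(R)\geqslant\epsilon/2$, and fix an accurate first sample. Then a rule is appended with probability at least $\alpha$ over $y$ and the second sample.*

**Proof:** Suppose that $x\in R$ and that all estimated factors of $(x,y)$ are at least $\kappa$. Then the ratio of each true factor to its estimate lies in $[1-\frac1{8n},1+\frac1{8n}]$. Since
$$\left(\frac{1-1/(8n)}{1+1/(8n)}\right)^n\geqslant\left(1-\frac1{4n}\right)^n\geqslant\frac34,$$
we get $W/2\leqslant W'\leqslant2W$. In all other cases $V=0$. Therefore
$$V\leqslant2W/M\quad\text{for all }(x,y).\tag{6}$$

Let $G$ be the set of pairs such that $x\in R$, $W\leqslant(e/\eta)^2$, and all true factors are at least $2\kappa$. Lemma 5 gives
$$Q(G)\geqslant\frac12-\frac{4n\kappa}{\eta}\geqslant\frac14.$$
On $G$ all estimated factors are at least $\kappa$, and $W'\leqslant2W\leqslant8e^2/\epsilon^2\leqslant M$. Therefore
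$$V\geqslant W/(2M)\quad\text{on }G.\tag{7}$$

Take $g_{j,y}$ and $\Delta_y$ from Corollary 4, and let $x$ and $y$ be independent draws from $\mathcal D$. By (3) and (7),
$$E[V]\geqslant\frac{\eta\,Q(G)}{2M}\geqslant\frac{\eta}{8M}.$$
By (3), (6) and the nonnegativity of $\Delta_y$,
$$E[V\Delta_y(x)]\leqslant\frac{2\eta}M\,E_Q[\Delta_y(x)]\leqslant\frac{\eta}{16M}.$$
Subtracting, we obtain
$$\sum_{j=0}^tE[V\,g_{j,y}(x)]\geqslant\frac{\eta}{16M}\geqslant\frac{\epsilon^3}{1920}\geqslant2\alpha(t+1).\tag{8}$$

Now consider the random variable
$$Z=\max_{0\leqslant j\leqslant t}\ \frac1{m_2}\sum_{s=1}^{m_2}V(x^s,y)\,g_{j,y}(x^s).$$
A maximum is at least an average, so (8) gives $E[Z]\geqslant2\alpha$. Also $Z\leqslant1$, because $0\leqslant V\leqslant1$ and $g_{j,y}\leqslant1$. Hence $2\alpha\leqslant\alpha+\Pr[Z\geqslant\alpha]$, and so $Z\geqslant\alpha$ with probability at least $\alpha$.

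When $Z\geqslant\alpha$, the multilinear form of a maximizing polynomial $g_{j,y}$ satisfies (5), with $b=0$ if $j=0$ and $b=1$ otherwise. ■

We can now bound the error of the final list. Let $\eta_r$ be the probability under $\mathcal D$ that no rule fires after $r$ rounds. This sequence is nonincreasing and starts at 1. Condition on any history with $\eta_{r-1}\geqslant\epsilon/2$. By Lemma 8, round $r$ appends a rule and has an accurate second sample with probability at least $\alpha-2/(40K)\geqslant\alpha/2$. In that case Lemma 7 gives $\eta_{r-1}-\eta_r\geqslant\alpha/2$. Thus
$$E[\eta_{r-1}-\eta_r]\geqslant\frac{\alpha^2}4\Pr[\eta_{r-1}\geqslant\epsilon/2]\geqslant\frac{\alpha^2}4\Pr[\eta_K\geqslant\epsilon/2].$$
Summing over $r$ gives $\Pr[\eta_K\geqslant\epsilon/2]\leqslant4/(K\alpha^2)\leqslant1/20$.

So with probability at least $1-1/20-1/40>9/10$, we have $\eta_K<\epsilon/2$ and all second samples are accurate. By Lemma 7 the list then has at most $2/\alpha$ rules, and its error is at most
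$$\eta_K+\frac2\alpha\cdot\frac{\alpha\epsilon}4\leqslant\epsilon.$$

It remains to bound the running time. Each value of $V$ takes $O(nm_1)$ evaluations of the current list. Each linear program has at most $(n+1)^{8k}$ variables and $m_2+1$ constraints. Its entries are rationals formed from the parameters and the sample counts. They have bit length $\mathrm{poly}(n,m_1,m_2,t,1/\epsilon)$, independently of the coefficients of earlier rules. Hence all $K$ rounds take time $n^{O(\log t)}\mathrm{poly}(1/\epsilon)$, whatever labels are supplied. With the amplification of Section 2.1, this proves:

**Theorem 9** *Under every product distribution, and for all $\epsilon,\delta>0$, algorithm* `BuildList` *can be used to learn $t$-term DNF from random examples in time $n^{O(\log t)}\cdot\mathrm{poly}(1/\epsilon,\log(1/\delta))$. The hidden constants do not depend on the distribution.*

### 5.4 Learning Monotone $2^{O(\sqrt{\log n})}$-term DNF

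Now let $f$ be a monotone $t$-term DNF and let $\mathcal D$ be $\beta$-bounded above. Fix an absolute constant $c$ such that one run of `BuildList` on at most $N$ variables, for $N\geqslant2$, uses at most $m(N)=N^{c\log t}\epsilon^{-c}$ examples and steps. For a constant $C\geqslant2$, put
$$\Lambda=\log(\beta t/\epsilon),\qquad N=\lceil C\beta t\Lambda^2\rceil,\qquad\gamma=\frac{\epsilon}{100\,m(N)}.$$
Then
$$\ln(\beta t/\gamma)=O(\Lambda+\log t\cdot\log N)=O(\Lambda^2\log C),$$
with hidden constants independent of $C$. We may therefore fix $C$ so that $4\beta t\ln(\beta t/\gamma)\leqslant N$.

The learner runs `FindVariables` with parameter $\gamma$ to obtain $S$. If $|S|>N$ it outputs the constant 0. Otherwise it runs `BuildList` on fresh examples, keeping only the coordinates in $S$.

Suppose that the conclusions of Lemma 6 hold, so $|S|\leqslant N$. The retained coordinates follow a product distribution. If the labels were those of $f'$, then by Section 5.3 the output would be within $\epsilon$ of $f'$ with probability at least $0.9$. The actual labels all agree with $f'$ except with probability at most $3\gamma\,m(N)\leqslant0.03$. Allowing also for the failure of `FindVariables`, the output has error at most $\epsilon+3\gamma\leqslant2\epsilon$ with respect to $f$ with probability at least $0.86$. By Section 2.1 this is enough.

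The running time is $\tilde O(n)\cdot\mathrm{poly}(m(N),\beta,t,1/\epsilon)$, and
$$m(N)=(\beta t)^{O(\log t)}\,\Lambda^a\,\epsilon^{-c},\qquad\text{where }a=2c\log t.$$
Since $\Lambda/a\leqslant e^{\Lambda/a}$, we have $\Lambda^a\leqslant a^ae^\Lambda\leqslant t^{O(\log t)}\,\mathrm{poly}(\beta t/\epsilon)$. This gives our main result:

**Theorem 10** *Let $\mathcal D$ be any product distribution with $\mu_i\leqslant1-1/\beta$ for all $i$. For all $\epsilon,\delta>0$, monotone $t$-term DNF can be learned under $\mathcal D$ from random examples in time*
$$\tilde O(n)\cdot(\beta t)^{O(\log t)}\cdot\mathrm{poly}(1/\epsilon,\log(1/\delta)),$$
*where all hidden constants are absolute.*

The middle factor is polynomial in $n$ whenever $\log t\cdot\log(\beta t)=O(\log n)$. In particular:

**Corollary 11** *Monotone $2^{O(\sqrt{\log n})}$-term DNF can be learned in time $\mathrm{poly}(n,1/\epsilon,\log(1/\delta))$ under the uniform distribution, and more generally under every product distribution which is $2^{O(\sqrt{\log n})}$-bounded above.*

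## 6 Open Questions

Theorem 10 depends on $\beta$ only through the number of variables kept by `FindVariables`. Can monotone DNF be learned in time $t^{O(\log t)}\cdot\mathrm{poly}(n,1/\epsilon)$ under every product distribution? It would also be interesting to obtain a polynomial dependence on $1/\epsilon$ for the constant-depth circuits treated in [14].

The dependence on the number of terms remains open as well. An exponent of $o(\log t)$ in Theorem 9 would give an $n^{o(r)}$-time algorithm for learning functions of $r$ unknown variables. In the monotone case, the lower bound of [10] excludes a polynomial dependence on $t$ for statistical query algorithms, but we do not know whether $t^{o(\log t)}$ is possible.
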